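# Stable Adaptive Completion of Nondegenerate Matrices of Rank r ≥ 2 from Exactly r(m+n−r) Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times n$ matrix of rank $r$ has $D=r(m+n-r)$ degrees of freedom. We ask whether a mask with only $D$ entries can be well conditioned. For rank one it cannot. For every fixed $r\ge2$ and $m\asymp n$, we give a linear-time adaptive algorithm for matrices with bounded entries. Unless it aborts, it reads exactly $D$ entries, $O(1)$ in each row and column, and its error is $O(\sqrt n)$ times the norm of the perturbation of those entries. This order is optimal, and the perturbation may have any size. An abort is unlikely if most $r\times(r+2)$ submatrices have all maximal minors bounded away from zero and the root-mean-square perturbation is at most $c/\log n$.

For factors with compactly supported limiting distributions, we then determine exactly when some mask of size $D$ has bounded condition number. The same idea gives $2d$-regular rigidity expanders in every dimension $d\ge2$, which Lew, Nevo, Peled and Raz conjectured not to exist.

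## 1 Introduction

We study how many entries of a low-rank matrix $A\in\mathbb R^{m\times n}$ must be read if its completion is to be stable. Reading position $(i,j)$ returns $A_{ij}+\Delta_{ij}$, and $\Omega$ is the set of positions read. The rank $r$ is fixed, and $1/\tau\le m/n\le\tau$ for a fixed $\tau$.

Write $A=UV^T$, where $U$ and $V$ have rows $u_i,v_j\in\mathbb R^r$. The tangent space $T_A=\{XV^T+UY^T\}$ has dimension $D=r(m+n-r)$. Define
$$
a(\Omega)=\min_{0\ne Z\in T_A}\frac{\|Z_\Omega\|_F^2}{\|Z\|_F^2},\qquad
b(\Omega)=\max_{0\ne Z\in T_A}\frac{\|Z_\Omega\|_F^2}{\|Z\|_F^2},\qquad
\kappa(\Omega)=\frac{b(\Omega)}{a(\Omega)}.
$$
Small perturbations are amplified by up to $a^{-1/2}$, and $\kappa$ is the condition number of the linearized least-squares problem. If $|\Omega|<D$, then $a=0$.

Hendrickx, Olshevsky and Saligrama [1] showed that in rank one the minimax error under small perturbations is governed by a Laplacian eigenvalue of the graph of revealed entries. Their quantity $\lambda_{\max}(K_WL_W^\dagger)$ is our $1/a$. In rank one, an identifying mask of size $D$ is a tree. A tree has a bottleneck edge or a vertex of large degree, and this forces $\kappa$ to be at least of order $n$. Good conditioning needs linearly many redundant entries.

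One might expect higher rank to be worse. We show that it is typically better: *errors can be averaged out without reading any redundant entry.*

Our masks also place a bounded load on every row and column. This matters in crowdsourcing and recommendation, where nobody can be asked to rate every item and any one participant may be unreliable.

## 2 Related Work

Bounded $\kappa$ is the tangent-space isometry on which the theory of Candès and Recht [2] rests. They obtain it from order $rn\log n$ random entries of an incoherent matrix; see [3] for recent work on optimal random sample sizes. Expander masks are studied in [4, 5]. If entries may be reweighted, the theorem of Batson, Spielman and Srivastava [6] selects about $\beta D$ entries with condition number at most $(\sqrt\beta+1)^2/(\sqrt\beta-1)^2$. This bound diverges as $\beta\to1$.

At the minimal size, identifiability is studied in [7, 8]. Stability in rank one is studied in [1, 9, 10].

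Skeleton approximation [11] and the adaptive method of [12] read entire rows or columns. Such masks can have $a\asymp1/n$, but a complete row or column forces $b=1$. The algorithm closest to ours is that of Ruchansky, Crovella and Terzi [13]. It solves a sequence of small linear systems and makes further queries when one is ill conditioned. Local conditioning alone does not stop errors from compounding. To our knowledge, bounded $\kappa$ at $|\Omega|=D$ has not been shown before.

Several ingredients are borrowed:

- Reading linear dependencies from small revealed blocks appears in [8, 14].
- Cascades of expanders of geometrically varying size appear in Spielman's codes [15].
- Doing arithmetic with projective configurations goes back to von Staudt.
- Clustering a framework at the corners of a simplex, to split it into scalar problems, is used in [16].

### 2.1 Our contributions

*Our main result is an adaptive algorithm that attains the optimal order of error with no oversampling and bounded load, for nondegenerate matrices of any fixed rank $r\ge2$* (Theorem 1). It is told nothing about the factors. It may abort, but whenever it finishes its error bound holds for perturbations of every size.

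*Our second result is a dichotomy* for factors with compactly supported limiting distributions (Theorems 2 and 3). A well-conditioned mask of size $D$ exists unless both factors split off a one-dimensional summand. In that case every mask with $D+s$ entries has $\kappa\ge cn/(s+1)$.

*Our third result concerns the analogous problem for distances.* Lew, Nevo, Peled and Raz [16] constructed $k$-regular $d$-dimensional rigidity expanders for all $k\ge2d+1$, and conjectured that none exist for $k=2d$. Theorem 4 constructs them for all $d\ge2$.

## 3 The first construction: steered propagation

We first explain the idea. Suppose $r$ columns have been estimated. Read $r$ new rows on these columns, and then a new column on those rows. Each new row or column costs $r$ entries, which is its number of unknowns. The block reveals the coefficients in $v_{\rm new}=\sum_lc_lv_l$, and the errors of the old estimates combine with the same coefficients.

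Take $r=2$ and a basis $w_1,w_2$. Suppose two columns with factor $w_1$ have errors $\varepsilon,\varepsilon'$, and a column with factor $w_2$ has error $\rho$. We can produce columns with factors $w_1+w_2$ and $w_1-w_2$, and errors $\varepsilon+\rho$ and $\varepsilon'-\rho$. From these we can produce a column with factor $w_1$ and error $(\varepsilon+\varepsilon')/2$.

We cannot choose the factor of a new column. However, we learn it on reading the column, and we build only on the columns that suit us. The others have been completed at no extra cost. Repeating the averaging along expanders makes the errors nearly a common change of basis, which does not affect $A$.

**Attaching.** Every value read is clipped to $[-1,1]$. A *fresh* row or column is drawn uniformly from those not yet used. To *attach* row $i$ to a set $J$ of $r$ columns, read its entries on $J$ and choose $\hat u_i$ so that $\hat u_i\cdot\hat v_j$ matches them. Columns are attached to $r$ rows in the same way.

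**Pilot and types.** Read a random $r\times(r+2)$ submatrix. Abort unless all its $r\times r$ minors have modulus at least $\sigma/2$. Let $B$ consist of its first $r$ columns, let $z_1,\dots,z_r$ be the rows of $B$, and let $w_t$ be $B^{-1}$ times its $t$-th column. These vectors are the estimated factors of the pilot rows and columns. In particular, $w_1,\dots,w_r$ is the standard basis.

A row has *type* $t$ if $\|\hat u_i-z_t\|\le\eta$. A column has type $t$ if $\|\hat v_j-w_t\|\le\eta$. A *frame* $F=(F_1,\dots,F_r)$ is a list of columns of types $1,\dots,r$.

**Extend$(J,t)$.** Here $J$ consists of $r$ columns of distinct types. Attach $K$ fresh rows to $J$ and select one of each row type. Attach $K$ fresh columns to the selected rows and return one of type $t$. The call fails if a required type is missing.

**Merge$(F,F')$.** For each $t\le r$, fix three other column types, and let $R$ be the set of the remaining $r-2$ types. Modulo $\operatorname{span}\{w_u:u\in R\}$, the four types outside $R$ are distinct points of a projective line. Call them $t,p,s,q$ in cyclic order. Apply Extend to $F$ to obtain reference columns $J_R$, one of each type in $R$, and $j_s$ of type $s$. Then set
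$$
\begin{aligned}
j_p&=\mathrm{Extend}(\{F_t,j_s\}\cup J_R,\ p),\\
j_q&=\mathrm{Extend}(\{F'_t,j_s\}\cup J_R,\ q),\\
F''_t&=\mathrm{Extend}(\{j_p,j_q\}\cup J_R,\ t).
\end{aligned}
$$
Return the frame $F''$.

**Attempts.** There is $c_0>0$ such that every finite set has permutations $\pi,\varsigma$ with
$$
\|y-y\circ\pi\|^2+\|y-y\circ\varsigma\|^2\ge c_0\|y\|^2\quad\text{for all $y$ of mean zero.}\tag{1}
$$
For large sets this follows from Friedman's theorem [17]: two random permutations give a 4-regular graph whose second eigenvalue is at most $2\sqrt3+o(1)$ with high probability. For the finitely many other sizes, take a cyclic shift. We fix these permutations in advance.

Given a set of frames, put $F^{(0)}(x)=x$ and
$$
F^{(k)}(x)=\mathrm{Merge}\big(F^{(k-1)}(x),\,F^{(k-1)}(\pi_kx)\big),
$$
where $\pi_k$ alternates between $\pi$ and $\varsigma$. An *attempt at $x$* evaluates $F^{(2T)}(x)$, executing every recursive call afresh. It is a binary tree of merges whose $4^T$ *leaves* are given frames. It stops and fails if any call fails.

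**Algorithm 1: Steered Propagation**

1. Read the pilot. Its first $r$ columns form the single frame of level $0$.
2. For $\ell=1,\dots,h$, make eight attempts at each frame of level $\ell-1$. Keep $4^\ell$ successful outputs as level $\ell$. Abort if there are fewer.
3. Attach each unused row to a frame of level $h$. Attach each unused column to the rows selected in the last Extend call for such a frame. Spread both evenly over the frames.
4. Return the factors of $\hat A=\hat U\hat V^T$.

The constants $T,\eta,K$ and the depth $h$, which satisfies $4^h\asymp n$, are chosen in Appendix A.

**Computational efficiency.** Each row and column requires one $r\times r$ solve. Given the permutations, the algorithm uses $O(n)$ arithmetic operations.

### 3.1 Accuracy Results

Call $A$ *$(\sigma,\delta)$-nondegenerate* if at least a $1-\delta$ fraction of its $r\times(r+2)$ submatrices have all $r\times r$ minors of modulus at least $\sigma$.

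For example, draw the factors independently from bounded distributions that give no mass to hyperplanes. For every $\delta$ there is then a $\sigma>0$ for which the condition holds with probability tending to one.

**Theorem 1.** *Fix $r\ge2$, $\sigma>0$, $\delta\in(0,1/4)$ and $\tau$. There are parameters for Algorithm 1 and constants $c,C>0$, depending only on these numbers, such that the following holds for large $n$. Let $A$ have rank at most $r$ and entries in $[-1,1]$, and let $\Delta\in\mathbb R^{m\times n}$ be arbitrary.*

*(a) If the algorithm does not abort, it reads exactly $r(m+n-r)$ entries, at most $C$ in any row or column, and*
$$
\|\hat A-A\|_F\le C\sqrt n\,\|\Delta_\Omega\|_F .
$$

*(b) If $A$ is $(\sigma,\delta)$-nondegenerate and $\Delta$ is fixed in advance with $\|\Delta\|_F/\sqrt{mn}\le c/\log n$, the algorithm aborts with probability at most $4\delta$.*

*(c) If $A$ is $(\sigma,\delta)$-nondegenerate, $\Delta=0$ and the algorithm does not abort, then $\hat A=A$ and $c/n\le a(\Omega)\le b(\Omega)\le C/n$.*

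The bound in (a) holds with the perturbation measured after clipping. So on a completed run, corrupting $k$ entire rows or columns causes squared error $O(kn)$, comparable to the number of entries corrupted.

## 4 Lower bounds

With $O(n)$ entries, the factor $\sqrt n$ in Theorem 1(a) cannot be improved.

**Proposition 1.** *Let $A$ have rank at most $r$, entries in $[-1,1]$, and $\|A\|_F^2\ge\gamma mn$. For every $\Omega$ and every $\hat A$, some $A'$ of rank at most $r$ with entries in $[-1,1]$ satisfies*
$$
\|(A-A')_\Omega\|_F\le\sqrt{|\Omega|/m},\qquad \|\hat A-A'\|_F\ge\tfrac12\sqrt{\gamma n}.
$$

We next identify the matrices that do need oversampling. Let $\mu,\nu$ be compactly supported probability measures whose supports each span $\mathbb R^r$. A sequence of matrices has *profile* $(\mu,\nu)$ if all $u_i$ lie in $\operatorname{supp}\mu$, all $v_j$ lie in $\operatorname{supp}\nu$, and their empirical distributions converge weakly to $\mu$ and $\nu$.

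Call a measure *split* if its support lies in the union of a line and a hyperplane, both through the origin. For $r=1$ every measure is split. For $r=2$, split means supported on two lines.

**Theorem 2.** *Consider a sequence with profile $(\mu,\nu)$, where both measures are split. There is $c>0$ such that, for large $n$, every mask with $D+s$ entries, $s\ge0$, satisfies*
$$
\kappa(\Omega)\ge\frac{cn}{s+1}.
$$
*If the mask has at most $L$ entries in each row and column, then also $1/a(\Omega)\ge cn^2/(L+s)$.*

## 5 The second construction: averaging around cycles

Merge needs four directions in a plane. Three suffice if the mask may be chosen with approximate knowledge of the factors. With directions $w_1,w_2,w_1+w_2$, we can impose the scalar equations
$$
c=y'+b,\qquad c=y+b',\qquad c'=y''+b',\qquad c'=y+b .
$$
These are four equations in four new unknowns $y,b',c,c'$. Their alternating sum is $2y=y'+y''$. This yields the converse of Theorem 2.

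**Theorem 3.** *Consider a sequence with profile $(\mu,\nu)$, where at least one measure is not split. There are $c,C>0$ such that, for large $n$, some mask depending on $A$ has exactly $D$ entries, at most $C$ in each row and column, and $c/n\le a(\Omega)\le b(\Omega)\le C/n$.*

The same equations can be built from distance constraints. For a graph with vertices placed at points $p_v\in\mathbb R^d$, the stiffness form is
$$
\mathcal E(X)=\sum_{uv\in E}\Big\langle X_u-X_v,\frac{p_u-p_v}{\|p_u-p_v\|}\Big\rangle^2 .
$$
The *$d$-dimensional algebraic connectivity* [18] is the supremum, over placements, of its $\big(\binom{d+1}2+1\big)$-th smallest eigenvalue. Rigidity expanders are families of growing graphs on which this quantity stays bounded away from zero. A large regular graph of degree below $2d$ has too few edges to be rigid at all.

**Theorem 4.** *For every $d\ge2$ there are $c>0$ and arbitrarily large simple $2d$-regular graphs with $d$-dimensional algebraic connectivity at least $c$.*

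## 6 Conclusions

For factors with a compactly supported profile, good conditioning requires oversampling exactly when the linearized problem contains a decoupled rank-one problem. For nondegenerate matrices of rank at least two, a well-conditioned minimal mask can be found while its entries are being read.

Our constants are large and grow with the rank, so we make no claim of practical efficiency. We do not know whether the factor $1/\log n$ in Theorem 1(b) can be removed. We also do not address masks chosen with neither adaptivity nor knowledge of the factors.

## References

[1] J. Hendrickx, A. Olshevsky, V. Saligrama. Minimax rank-1 matrix factorization. AISTATS, 2020.

[2] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[3] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[4] G. Brito, I. Dumitriu, K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. arXiv:1804.07808.

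[5] S. P. Burnwal, M. Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs. arXiv:1908.00963.

[6] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[7] F. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.

[8] D. Pimentel-Alarcón, N. Boston, R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*, 2016.

[9] A. Cosse, L. Demanet. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.

[10] D. Cifuentes, Z. Li. Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062.

[11] S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.

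[12] A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NIPS, 2013.

[13] N. Ruchansky, M. Crovella, E. Terzi. Matrix completion with queries. KDD, 2015.

[14] D. Jacobs. Linear fitting with missing data for structure-from-motion. *Comput. Vis. Image Underst.*, 2001.

[15] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.

[16] A. Lew, E. Nevo, Y. Peled, O. Raz. Rigidity expander graphs. arXiv:2304.01306.

[17] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[18] T. Jordán, S. Tanigawa. Rigidity of random subgraphs and eigenvalues of stiffness matrices. *SIAM J. Discrete Math.*, 2022.

# Supplementary Material

Unmarked norms are Euclidean or Frobenius norms. The norm of an indexed family is the square root of the sum of its squared norms. Three technical lemmas are proved in Appendix D.

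## A Proof of Theorem 1

In this appendix, constants in $O(\cdot)$ depend only on $r$ and $\sigma$. In particular they do not depend on $\eta$ or $K$. Constants written $C$ may depend on all the fixed parameters.

The pilot has $r(r+2)$ entries and every further row or column adds $r$. The total is therefore $D$. Each frame is a leaf a bounded number of times, each attempt has bounded size, and $4^h\asymp n$. Hence every row and column is read at most $C$ times.

### A.1 Local estimates

Let $A'$ be any matrix of rank at most $r$ with entries in $[-2,2]$. Express its rows in a basis of rows of maximal volume, padding with zeros if necessary. This gives $A'=UV^T$ with $|U_{it}|\le1$ and $|V_{jt}|\le2$.

Let $\xi_{ij}$ be the clipped value read at $(i,j)$ minus $A'_{ij}$. Let $\xi_\ell$ be the part of $\xi$ read at level $\ell$, with the pilot counted as level $0$.

For an $r$-set $J$ of columns, $V_J$ has columns $v_j$. For an $r$-set $I$ of rows, $U_I$ has rows $u_i$. After a successful pilot, $B$ and every matrix formed from $r$ distinct $w_t$ have norm and inverse $O(1)$. For small $\eta$, the same holds for every $\hat U_I$ and $\hat V_J$ to which something is attached. So all estimated factors are $O(1)$.

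**Lemma A.1.** *For any $G\in\mathbb R^{r\times r}$, put $\varepsilon_j=v_j-G\hat v_j$ and $f_i=\hat u_i-G^Tu_i$.*

*(i) If row $i$ is attached to $J$, then $\|f_i\|=O\big(\|\xi_{i,J}\|+\sum_{l\in J}\|\varepsilon_l\|\big)$.*

*(ii) Suppose column $j$ is attached to rows $I$, which were attached to $J$. With $\hat c=\hat V_J^{-1}\hat v_j=O(1)$,*
$$
\varepsilon_j=\sum_{l\in J}\hat c_l\varepsilon_l+O(\|\xi_{I,J\cup\{j\}}\|).
$$

The lemma covers the pilot. Regard its rows as attached to its first $r$ columns, and its last two columns as attached to its rows.

*Proof.* Part (i) follows from $f_i\cdot\hat v_l=\xi_{il}+u_i\cdot\varepsilon_l$.

For (ii), the quantity to be bounded is $v_j-V_J\hat c$. It is always $O(1)$, so we may assume that $\|\xi_{I,J\cup\{j\}}\|$ is below a small constant. Then $U_IV_J=\hat U_I\hat V_J-\xi_{I,J}$ has inverse $O(1)$. Hence $U_I^{-1}=V_J(U_IV_J)^{-1}=O(1)$. The claim follows from
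$$
U_I(v_j-V_J\hat c)=\xi_{I,J}\hat c-\xi_{I,j}.\qquad\square
$$

For a column returned by Extend, $\hat c$ is within $O(\eta)$ of the *ideal coefficients*, obtained by replacing each estimated factor with the vector $w_t$ of its type.

**Lemma A.2.** *Propagate arbitrary values through Merge using the ideal coefficients. The value at $F''_t$ is $\lambda_t$ times the value at $F_t$ plus $1-\lambda_t$ times the value at $F'_t$. Here $\lambda_t\in[\lambda_0,1-\lambda_0]$ for some $\lambda_0=\lambda_0(r,\sigma)>0$.*

*Proof.* The output is a linear combination of the values at $F_t$, $F'_t$ and the $r-1$ reference columns. Call the first two coefficients $\lambda,\lambda'$. If each input has its type vector as value, the output is $w_t$. Since $w_t$ and the reference types are linearly independent, $\lambda+\lambda'=1$ and the other coefficients vanish.

Modulo the types in $R$, write
$$
w_p\equiv\alpha w_t+\beta w_s,\qquad w_q\equiv\alpha'w_t+\beta'w_s .
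$$
Eliminating $w_s$ gives $\lambda/\lambda'=-\alpha\beta'/(\alpha'\beta)$. By the cyclic order, $\alpha\beta$ and $\alpha'\beta'$ have opposite signs, so this ratio is positive. By Cramer's rule, each of the four numbers is a ratio of pilot minors. So $\lambda/\lambda'$ is bounded above and away from zero. $\square$

Choose $T$ by Lemma D.1 for this $\lambda_0$. With ideal coefficients, an attempt at $x$ then outputs $(P_{\lambda_t}y)(x)$ in position $t$, where $y$ lists the values in position $t$ of the previous level.

### A.2 The error bound

For a frame $x$, let $G_x=V_x\hat V_x^{-1}$. Let $G^\ell$ be the family of these matrices at level $\ell$, and $\bar G^\ell$ their mean.

**Lemma A.3.** *If $\eta=\eta(r,\sigma)$ is small enough, every completed level satisfies*
$$
\|G^\ell-\bar G^{\ell-1}\|\le\tfrac12\|G^{\ell-1}-\bar G^{\ell-1}\|+O(\|\xi_\ell\|).
$$

*Proof.* Use Lemma A.1 with $G=\bar G^{\ell-1}$. The vectors $\varepsilon_j$ of a frame $x$ are the columns of $(G_x-G)\hat V_x$, and $\hat V_x=I+O(\eta)$.

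An attempt makes $O(1)$ calls to Extend. Replacing all coefficients by ideal ones shows that its output in position $t$ is
$$
(P_{\lambda_t}y_t)(x)+O\Big(\eta\sum_{\text{leaves }x'}\|G_{x'}-G\|+\|\xi\text{ on the attempt}\|\Big),
$$
where $y_t(x')=(G_{x'}-G)w_t$.

The family $y_t$ has mean zero, so $\|P_{\lambda_t}y_t\|\le\|y_t\|/8$. At most eight kept attempts are made at each $x$. Each frame is a leaf $O(1)$ times, and different attempts read different entries. Summing squares gives the claimed inequality with coefficient $\sqrt8/8+O(\eta)$, which is at most $1/2$ for small $\eta$. $\square$

Fix this $\eta$, and suppose the algorithm finishes. By Lemma D.2(i), the matrix $G=\bar G^h$ satisfies
$$
\sum_x\|G_x-G\|^2=O(\|\xi\|^2),
$$
where the sum is over the frames of all levels.

Every row and column is obtained from these frames through a bounded number of attachments. Each frame and each revealed entry is involved in this way for a bounded number of rows and columns. Lemma A.1 therefore gives
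$$
\sum_j\|\varepsilon_j\|^2+\sum_i\|f_i\|^2\le C\|\xi\|^2.
$$
Since $\hat A_{ij}-A'_{ij}=f_i\cdot\hat v_j-u_i\cdot\varepsilon_j$, we obtain
$$
\|\hat A-A'\|_F\le C\sqrt n\,\|\xi\|.\tag{2}
$$
Taking $A'=A$ proves (a), because clipping ensures $|\xi_{ij}|\le|\Delta_{ij}|$.

For (c), (2) gives $\hat A=A$. Now apply (2) to $A'=(U+tX)(V+tY)^T$, where $A=UV^T$, and let $t\to0$. This gives $a\ge c/n$.

With bounded factors of $A$, nondegeneracy and the Cauchy–Binet formula give $\det U^TU\ge cn^r$ and $\det V^TV\ge cn^r$. All eigenvalues of these two matrices are at most $Cn$, so all are at least $cn$. Lemma D.3 gives $b\le C/n$.

### A.3 The probability of aborting

Take $A'=A$. Let $\zeta>0$ be a constant, chosen below in terms of $r,\sigma,\eta$ only. Partition $[-2,2]^r$ into $M$ cells of diameter at most $\zeta$, and put $\theta=\delta/(4(r+1)M)$.

Given $K$, let $h$ be the largest depth for which Steps 1 and 2 can never use more than $\theta\min(m,n)$ rows or columns. Then $4^h\asymp n$. We exclude four events, each of probability at most $\delta$.

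*Event 1: a true pilot minor has modulus below $\sigma$.* The bound is the definition of nondegeneracy.

*Event 2: the cell of some pilot row or column holds less than a $2\theta$ fraction of the row or column factors, respectively.* Its probability is at most $(2r+2)\cdot2\theta M=\delta$.

*Event 3: Event 2 does not occur, but at some level at least a quarter of the attempts are unlucky.* An attempt is *unlucky* if one of its batches of $K$ rows misses the cell of a pilot row, or likewise for columns.

Outside Event 2, each fresh draw hits a specified pilot cell with conditional probability at least $\theta$. So an attempt is unlucky with conditional probability at most $\epsilon=O((1-\theta)^K)$. Level $\ell$ has $2\cdot4^\ell$ attempts. A union bound over subsets of attempts bounds the probability of Event 3 by $\sum_{\ell\ge1}(4\sqrt\epsilon)^{4^\ell}$. Choose $K$ to make this at most $\delta$.

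*Event 4: $S:=\sum_{\ell=0}^h2^{-\ell}\|\xi_\ell\|>\zeta$.* Levels that are not executed contribute zero. Put
$$
\omega^2=\|\Delta\|_F^2/(mn),\qquad \gamma_j=\frac1m\sum_i\Delta_{ij}^2 .
$$
At least half of the rows and columns remain unused throughout Step 2. So an entry of a fresh row in column $j$ has conditional mean squared perturbation at most $2\gamma_j$. A fresh column has conditional mean of $\gamma_j$ at most $2\omega^2$.

The columns used at level $\ell$ were drawn at level $\ell-1$ or $\ell$. There are at most $C4^\ell$ of them, each used at most $C$ times. The same holds with rows and columns exchanged. Thus $\mathbb E\|\xi_\ell\|^2\le C4^\ell\omega^2$, and $\mathbb ES\le C\omega\log n$. Markov's inequality gives the required bound when the constant $c$ in (b) is small.

Suppose none of these events occurs. For small $\zeta$ the pilot passes its test. Let $G_0$ be the matrix $G_x$ of the pilot frame. Then $G_0$ and its inverse are $O(1)$, and the true pilot factors satisfy
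$$
z_t=G_0^Tu_t+O(\zeta),\qquad v_t=G_0w_t+O(\zeta).\tag{3}
$$

Assume level $\ell-1$ has been completed. Lemmas A.3 and D.2(ii) give $\|G^{\ell-1}-G_0\|=O(2^\ell\zeta)$. Also $\|\xi_\ell\|\le2^\ell\zeta$.

Call an attempt *clean* if its part of $\xi$ has norm at most $C_1\zeta$ and each of its leaves has $\|G_x-G_0\|\le C_1\zeta$. For a large $C_1=C_1(r,\sigma)$, at least three quarters of the attempts are clean.

Apply Lemma A.1 with $G=G_0$ successively to the calls of a clean attempt. Every row and column it attaches has $f_i=O(\zeta)$ or $\varepsilon_j=O(\zeta)$. By (3), any of them lying in a pilot cell has its estimate within $O(\zeta)$ of the corresponding $z_t$ or $w_t$. Choose $\zeta$ so that this distance is at most $\eta$.

A clean attempt that is not unlucky therefore succeeds. At least half of the $2\cdot4^\ell$ attempts are of this kind, so level $\ell$ is completed. Induction proves (b). $\square$

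## B Proofs of the Lower Bounds

### B.1 Proposition 1

Some row $z$ of $A$ has $\|z\|^2\ge\gamma n$, and some row $i$ has at most $|\Omega|/m$ revealed entries. Replace row $i$ by $(A_i+z)/2$ or by $(A_i-z)/2$.

Both resulting matrices have rank at most $r$ and entries in $[-1,1]$. Each differs from $A$ only in row $i$, by at most one per entry. They are at distance $\|z\|$, so one is at distance at least $\|z\|/2$ from $\hat A$. $\square$

### B.2 Theorem 2

Assume $a>0$, since otherwise there is nothing to prove. The space $T_A$ depends only on the column spaces of $U$ and $V$. So we may choose coordinates separately for the two factors, making each line the first axis and each hyperplane the span of the other axes.

Let $x,y$ be the first columns of $U,V$, with supports $I_1,J_1$. Their entries are bounded, and $\|x\|^2,\|y\|^2\asymp n$. The other columns of $U$ vanish on $I_1$, and those of $V$ vanish on $J_1$.

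Consequently $T_A=T_1\oplus T'$. The elements of $T'$ vanish on $I_1\times J_1$, and $T_1$ consists of the matrices
$$
Z^f_{ij}=x_iy_j(f_i-f_j),\qquad f\in\mathbb R^{I_1\sqcup J_1}.
$$
At least $\dim T'$ revealed entries lie outside $I_1\times J_1$. So the graph of revealed entries inside this block has at most $|I_1|+|J_1|-1+s$ edges. It is connected because $a>0$. Hence it is a spanning tree plus at most $s$ edges.

Give the vertices weights $x_i^2$ and $y_j^2$. Choose a vertex $o$ such that each branch $S$ of the tree at $o$ has at most half of the total weight. Write $Z^S$ and $Z^o$ for the matrices given by the indicators of $S$ and $o$.

Let $\alpha,\beta$ be the fractions of $\|x\|^2,\|y\|^2$ carried by $S$. Since $\min(\alpha,\beta)\le1/2$,
$$
\|Z^S\|_F^2=\|x\|^2\|y\|^2(\alpha+\beta-2\alpha\beta)\ge\tfrac14\|x\|^2\|y\|^2(\alpha+\beta).
$$
The weight of $o$ is bounded, so $\sum_S\|Z^S\|_F^2\ge cn^2$.

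An edge at $o$ leaves exactly one branch. Any other edge leaving a branch is one of the at most $s$ extra edges. Therefore
$$
c\,a\,n^2\le\sum_S\|Z^S_\Omega\|_F^2\le\|Z^o_\Omega\|_F^2+Cs.\tag{4}
$$
The bound $\|Z^o_\Omega\|_F^2\le CL$ gives the second claim.

For the first claim, use $\|Z^o_\Omega\|_F^2\le b\|Z^o\|_F^2\le Cnb$. A row $i$ maximizing $|x_i|$ has some revealed entry $(i,j)$. Testing the matrix whose only nonzero column is $x$, in position $j$, gives $b\ge1/m$. Now (4) yields $a/b\le C(s+1)/n$. $\square$

## C Proofs of Theorems 3 and 4

### C.1 Theorem 3

By transposition, assume $\nu$ is not split. Choose bases $z_1,\dots,z_r\in\operatorname{supp}\mu$ and $w_1,\dots,w_r\in\operatorname{supp}\nu$. For each $t$, the support of $\nu$ contains a vector
$$
w'_t=\alpha w_t+\beta w_s+\sum_{u\ne s,t}\gamma_uw_u,\qquad s\ne t,\quad\alpha\beta\ne0.
$$
Otherwise it would lie in the union of the line through $w_t$ and the span of the other basis vectors. The index $s$ and the coefficients depend on $t$.

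**A scalar system.** Take levels of sizes $1,4,\dots,4^h$, with a four-to-one map $\phi$ from each level to the preceding one. The operator $P=P_{1/2}$ of Lemma D.1 is an average of $k=4^T$ permutations. Thus $(Py)(\phi x)=\frac1k\sum_{l=1}^ky(x_l)$ for a list of nodes $x_1,\dots,x_k$.

For each node $x$ and each $t$, introduce an unknown $y_t(x)$ of type $w_t$. If $x$ is not the root, also introduce $c_1,\dots,c_k$ of type $w'_t$ and $b_1,\dots,b_{k-1}$ of type $w_s$. Put $b_0=b_k=y_s(x)$ and $\Gamma=\sum_u\gamma_uy_u(x)$, and impose
$$
c_l=\alpha y_t(x_l)+\beta b_{l-1}+\Gamma,\qquad
c_l=\alpha y_t(x)+\beta b_l+\Gamma\qquad(1\le l\le k).\tag{5}
$$
If there are $n_0$ unknowns, there are $n_0-r$ equations. Their matrix $H_0$ has boundedly many nonzero entries in each row and column. Its kernel contains the $r$-dimensional space of assignments that are linear functions of the type.

Let $\mathbf y$ be any assignment. Subtract the two equations in (5) and sum over $l$. The $b_l$ telescope, so $y_t(x)-(Py_t)(\phi x)$ is a bounded combination of the residuals of these equations.

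By Lemmas D.1 and D.2(i), each family $y_t$ is within $C\|H_0\mathbf y\|$ of a constant. Subtract the kernel vector having these constants. Equations (5) then bound $c_1,b_1,c_2,\dots$ in turn. So $\mathbf y$ is within $C\|H_0\mathbf y\|$ of that $r$-dimensional space. Hence all $n_0-r$ singular values of $H_0$ are at least a constant independent of $h$.

**The mask.** Fix a small $\eta$. By weak convergence, there is $\theta>0$ such that the $\eta$-neighborhood of each chosen support vector contains at least $\theta n$ factors for large $n$. Take $h$ maximal with $rn_0\le\theta n$.

Assign to the unknowns distinct *core* columns, each within $\eta$ of its type. Every equation involves $r+1$ core columns. Give it $r$ private rows within $\eta$ of $z_1,\dots,z_r$, and reveal the resulting $r\times(r+1)$ block.

Reveal each remaining row on the columns $y_1(x),\dots,y_r(x)$ of some node. Reveal each remaining column on the private rows of some equation. Spread these choices evenly. All degrees are bounded, and the number of entries is
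$$
r(r+1)(n_0-r)+r\big(m-r(n_0-r)\big)+r(n-n_0)=D.
$$

**Conditioning.** Replace each equation by the true linear dependency among its $r+1$ column factors, with coefficient one on $c_l$. The resulting matrix $H$ differs from $H_0$ by at most $C\eta$ in operator norm, with $C$ independent of $\eta$. For small $\eta$ its singular values are bounded below. Its kernel is then exactly the column space of $V_{\rm core}$.

Let $Z=XV^T+UY^T$. Multiplying a revealed block of $Z$ by its dependency removes the $X$ term. The private rows form a well-conditioned matrix, so $\|HY_{\rm core}\|\le C\|Z_\Omega\|$.

Replacing $(X,Y)$ by $(X+UM^T,Y-VM)$ leaves $Z$ unchanged. We may therefore assume that the columns of $Y_{\rm core}$ are orthogonal to $\ker H$. Then $\|Y_{\rm core}\|\le C\|Z_\Omega\|$.

Every row is revealed on $r$ well-conditioned core columns, so $\|X\|\le C\|Z_\Omega\|$. The remaining columns then give $\|Y\|\le C\|Z_\Omega\|$. Thus $\|Z\|_F^2\le Cn\|Z_\Omega\|_F^2$. Lemma D.3 supplies the bound on $b$. $\square$

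### C.2 Theorem 4

Fix a simplex $p_0,\dots,p_d$ in $\mathbb R^d$ and an integer $q$. A *wire* is a path whose vertices lie on one line, with consecutive vertices at different positions. Nonadjacent vertices may coincide. By continuity, an arbitrarily small displacement makes the final placement injective.

**Wires.** Use labels $g=(s,t,u,i)$, where $s,t,u$ are distinct corners and $1\le i\le q$. Put $g^*=(s,u,t,i)$. Each label has four wires:

- a main wire $M_g$ on the line $p_sp_t$;
- a wire $B_g$ on the line $p_sp_u$;
- wires $C_g,C'_g$ on the median from $p_s$ to $(p_t+p_u)/2$.

For each edge of the simplex, choose permutations satisfying (1) on the $2(d-1)q$ labels whose main wires lie on that edge.

**Junctions.** For each $g$, place four vertices at $p_s$:

| Junction | Interior to | An end of |
|---|---|---|
| 1 | $M_{\pi g}$ | $M_{g^*}$ and $C_g$ |
| 2 | $M_g$ | $B_g$ and $C_g$ |
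| 3 | $M_{\varsigma g}$ | $B_g$ and $C'_g$ |
| 4 | $M_g$ | $M_{g^*}$ and $C'_g$ |

Make each of them also interior to $M_{(s,t',t,i)}$ for every $t'\notin\{s,t,u\}$. Every junction has degree $2(d-1)+2=2d$. Every wire has two ends and boundedly many interior junctions, which we order arbitrarily.

**Other vertices.** On each line $p_sp_t$, insert two or three spacers between consecutive junctions of a wire, so that positions alternate between $p_s$ and $p_t$. The edges on this line then have equal degree sums at the two corners. The junctions contribute equally to these sums, by symmetry of the labels. So the two corners have equally many spacers on this line.

Insert further pairs of spacers, evenly over the wires, until this number is the same for all edges of the simplex. It is $O(q)$, so wires keep bounded length. At each corner, identify spacers in groups of $d$, one from each incident simplex edge. The resulting vertices have degree $2d$.

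At the midpoint of $p_tp_u$ there end $d-1$ medians, each carrying $4q$ wires. Create $4q$ vertices there. Each becomes the single interior vertex of one wire on each of these medians. Each also subdivides a different graph edge on the line $p_tp_u$. These vertices have degree $2d$ as well.

Wires on the same line are vertex-disjoint, and two different positions determine a line. So the graph is simple. Every vertex lies on wires in $d$ linearly independent directions.

**The spectral gap.** Fix a unit direction on each line. Given $X$, the *value* of a wire is the component of $X$ along its line at its first vertex. At any other vertex of the wire, this component differs from the value by at most a constant times the square root of the wire's energy.

The direction of the median of $g$ is a combination, with nonzero coefficients, of the directions of $p_sp_t$ and $p_sp_u$. Each row of the table therefore gives the same linear relation among its three wire values, up to these errors. Let $y_g$ be the value of $M_g$. Taking the alternating sum of the four relations gives
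$$
\sum_g(2y_g-y_{\pi g}-y_{\varsigma g})^2\le C\,\mathcal E(X).
$$

Impose the $\binom{d+1}2$ linear conditions that $y$ has mean zero on each edge of the simplex. By (1),
$$
\langle y,\,2y-y\circ\pi-y\circ\varsigma\rangle
=\tfrac12\big(\|y-y\circ\pi\|^2+\|y-y\circ\varsigma\|^2\big)\ge\tfrac{c_0}2\|y\|^2 .
$$
Hence $\|y\|^2\le C\mathcal E(X)$. Junctions 1, 2 and 3 now bound the values of $C_g$, $B_g$ and $C'_g$ in turn.

Each vertex sees $d$ independent directions from a fixed finite set, so $\|X\|^2\le C\mathcal E(X)$. This holds on a subspace of codimension at most $\binom{d+1}2$, with $C$ independent of $q$. The Courant–Fischer theorem completes the proof. $\square$

## D Technical Lemmas

Write $S_\pi y=y\circ\pi$. For permutations satisfying (1), define
$$
Q_\lambda=(\lambda I+(1-\lambda)S_\varsigma)(\lambda I+(1-\lambda)S_\pi),
$$
and let $P_\lambda$ be the $T$-th power of $Q_\lambda$.

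**Lemma D.1.** *For every $\lambda_0\in(0,1/2]$ there is $T$ such that $\|P_\lambda y\|\le\|y\|/8$ for all $\lambda\in[\lambda_0,1-\lambda_0]$ and all $y$ of mean zero.*

*Proof.* Let $y'=\lambda y+(1-\lambda)S_\pi y$, $\alpha=\|y-S_\pi y\|$ and $\beta=\|y'-S_\varsigma y'\|$. Expanding squares gives
$$
\|Q_\lambda y\|^2=\|y\|^2-\lambda(1-\lambda)(\alpha^2+\beta^2).
$$
Also $\|y-S_\varsigma y\|\le\beta+2\alpha$, so (1) gives $6(\alpha^2+\beta^2)\ge c_0\|y\|^2$. Thus $Q_\lambda$ contracts mean-zero vectors by a uniform factor, and it preserves mean zero. $\square$

**Lemma D.2.** *For $0\le\ell\le h$, let $y_\ell$ be a family of $4^\ell$ Euclidean vectors with mean $\bar y_\ell$. Suppose that*
$$
\|y_\ell-\bar y_{\ell-1}\|\le\tfrac12\|y_{\ell-1}-\bar y_{\ell-1}\|+g_\ell\qquad(1\le\ell\le h),
$$
*where $g_\ell\ge0$. Then:*

*(i) $\sum_\ell\|y_\ell-\bar y_h\|^2\le8\sum_\ell g_\ell^2$.*

*(ii) $2^{-\ell}\|y_\ell-\bar y_0\|\le\frac43\sum_{k\le\ell}2^{-k}g_k$ for every $\ell$.*

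*Proof.* Put $t_0=0$ and $t_\ell=\|y_\ell-\bar y_{\ell-1}\|$. By orthogonality,
$$
t_\ell^2=\|y_\ell-\bar y_\ell\|^2+4^\ell\|\bar y_\ell-\bar y_{\ell-1}\|^2 .
$$
So $t_\ell\le t_{\ell-1}/2+g_\ell$, which gives $\|t\|\le2\|g\|$.

Moreover, $2^\ell\|\bar y_\ell-\bar y_h\|\le\sum_{k>\ell}2^{\ell-k}t_k$. The sequence on the right has norm at most $\|t\|$. The sum in (i) is therefore at most $2\|t\|^2\le8\|g\|^2$.

The left side of (ii) is at most $\Sigma=\sum_{k\le\ell}2^{-k}t_k$. The recursion gives $\Sigma\le\Sigma/4+\sum_{k\le\ell}2^{-k}g_k$, which proves (ii). $\square$

**Lemma D.3.** *Suppose the factors of $A$ are bounded, $U^TU\succeq cnI$ and $V^TV\succeq cnI$. Then every mask with boundedly many entries in each row and column has $b\le C/n$.*

*Proof.* Write $Z=XV^T+UY^T$ with $U^TX=0$. The two terms are orthogonal, so $\|Z\|_F^2\ge cn(\|X\|^2+\|Y\|^2)$. Bounded factors and bounded degrees give $\|Z_\Omega\|_F^2\le C(\|X\|^2+\|Y\|^2)$. $\square$
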